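# A Sharp Conditioning Threshold for the Proximal Method in $L_p$ and Related Banach Spaces

Claude

*Autonomous unpublished manuscript*

Let $X$ be a real Banach space and $\psi:\mathbb R_+\to\mathbb R_+$ a convex function vanishing only at $0$. We consider the proximal method, with the squared norm as proximal term and bounded non-summable steps, for closed convex functions satisfying $f\ge \min f+\psi(d(\cdot,\operatorname{Argmin}f))$. In a Hilbert space it converges in norm whatever $\psi$ is. Suppose instead that $X$ is $\ell_p$ or $L_p(0,1)$, $p\ne2$, with any equivalent norm, or more generally that a non-Hilbert space $\ell_r(V)$, $1<r<\infty$, is finitely representable in $X$. We prove that the method converges for all such $f$ if and only if $\int_0^1\log(1/\psi(t))\,dt<+\infty$. If the integral diverges, the iterates can oscillate along a segment of minimizers, or go to infinity. In an arbitrary infinite dimensional non-Hilbert space, both failures occur when $\psi(t)=\exp(-1/t^2)$ near $0$.

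*Keywords:* Banach space, conditioning, Fejér monotonicity, finite representability, proximal method, stationary sequence, well-posedness.

*2020 Mathematics Subject Classification:* 90C25, 65K10, 49K40, 46B07.

## 1. Introduction

Let $X$ be a real Banach space, $f$ a proper closed convex function on $X$, and $S:=\operatorname{Argmin}f\neq\emptyset$. A proximal sequence for $f$ is a sequence such that

$$x_n\in\operatorname{Argmin}\Big\{f+\frac1{2\lambda_n}\|\cdot-x_{n-1}\|^2\Big\},\qquad n=1,2,\dots\tag{1}$$

Throughout, the steps are given and satisfy $0<\lambda_n\le\overline\lambda$ and $\sum\lambda_n=+\infty$.

In Hilbert space such sequences converge weakly, but not always in norm [2], [7]. Lemaire [10] proved that, in any Banach space, a quasi Fejér monotone minimizing sequence of a well posed function converges in norm. He deduced that in Hilbert space the proximal method converges in norm as soon as $f\ge\min f+\psi(d(\cdot,S))$ for some firm conditioning function $\psi$, however flat. This deduction uses the nonexpansiveness of the prox mapping, which is lost with other norms (see [1], and [14] for gradient flows). We ask how much conditioning is then needed.

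One sufficient condition is known. Bolte, Daniilidis, Ley and Mazet [3, Section 4.2] derived a Kurdyka–Łojasiewicz inequality, hence finite length, from a growth assumption equivalent to

$$I(\psi):=\int_0^1\log\frac1{\psi(t)}\,dt<+\infty .$$

This approach is developed in [4], and in metric spaces in [8]. It does not use Fejér monotonicity. For a related method in general norms under quadratic growth, see [15]. By Lemaire's theorem, $I(\psi)<+\infty$ is far from necessary for convergence in Hilbert space. We know of no earlier necessary condition on $\psi$ for other norms.

Our main result (Theorem 5.2) is that, for convex $\psi$, this condition is **necessary** in a large class of spaces, even for weak convergence and even for boundedness. The class consists of the spaces in which some non-Hilbert space $\ell_r(V)$, $1<r<\infty$, is finitely representable. It contains every equivalent renorming of $\ell_p$ and $L_p(0,1)$ for $p\ne2$. It also contains uniformly convex, uniformly smooth renormings of $\ell_2$ that are arbitrarily close to the Euclidean norm. In these spaces the conditioning $\exp(-t^{-\alpha})$ guarantees convergence exactly when $\alpha<1$. A second result (Theorem 5.3) covers all infinite dimensional non-Hilbert spaces, but is not known to be sharp: there, $\alpha\ge2$ never guarantees convergence.

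The examples combine two effects. First, steps that are all orthogonal to a line can add up to a displacement along that line. Second, in the spaces of our class, a descent path can make arbitrarily many steps of comparable length while staying within a comparable distance of the line, the function value being divided by a bounded factor at each step. Roughly $\log(1/\psi(t))$ steps are then available at distance $t$, and the total displacement is of order $I(\psi)$.

Section 2 collects definitions. Section 3 recalls the sufficiency of $I(\psi)<+\infty$ and turns suitable polygons into proximal sequences. These polygons are constructed in Section 4 and assembled in Section 5.

## 2. Notations and definitions

A *norming functional* of $v\ne0$ is an element $v^\star\in X^\star$ of norm one with $v^\star(v)=\|v\|$. A *polygon* is a finite or infinite sequence of vertices $y_0,y_1,\dots$ with nonzero edges $v_k:=y_k-y_{k-1}$. A sequence $\{x_n\}$ is *stationary* for $f$ if there are $x_n^\star\in\partial f(x_n)$, $n\ge1$, with $\|x_n^\star\|\to0$.

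**Definition 2.1.** A *gauge* is a convex function $\psi:\mathbb R_+\to\mathbb R_+$ vanishing at $0$ and only there. A proper closed convex function $f$ is *$\psi$-conditioned* if $S\neq\emptyset$ and $f(x)\ge\min f+\psi(d(x,S))$ for all $x$.

Such a function is well posed in the sense of [10]: $d(x_n,S)\to0$ along every minimizing sequence. For convex $f$ the restriction to convex $\psi$ is harmless [16, Section 3.10].

A space is *finitely representable* in $X$ if each of its finite dimensional subspaces embeds in $X$ with distortion arbitrarily close to $1$. "Hilbert" always refers to the given norm.

**Definition 2.2.** $X$ has *property* (H) if there are $r\in\,]1,\infty[$ and a Banach space $V$ such that $\ell_r(V)$ is not a Hilbert space and is finitely representable in $X$.

We use the following classical theorems.

**(A)** (Blaschke, James [9].) A normed space of dimension at least $3$ is an inner product space if Birkhoff orthogonality, defined by $x\perp y\iff\|x\|=d(x,\mathbb Ry)$, is symmetric. The same conclusion holds if every line through $0$ is the kernel of a projection of norm one.

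**(B)** (Dvoretzky, Maurey–Pisier; see [13].) If $X$ is infinite dimensional, then $\ell_2$, $\ell_{p(X)}$ and $\ell_{q(X)}$ are finitely representable in $X$. Here $p(X)$ is the supremum of the types of $X$ and $q(X)$ is the infimum of its cotypes.

**Example 2.3.** (i) By (B), every $X$ with $p(X)<2$ or $q(X)>2$ has property (H), with $V=\mathbb R$. For the extreme cases, recall that $\ell_{3/2}$ is finitely representable in $\ell_1$ and in $\ell_\infty$. This covers every space containing an isomorphic copy of $c_0$ or of some $\ell_p$, $p\ne2$.

(ii) If $V$ is not a Hilbert space, then $\ell_2(V)$ and $L_2(0,1;V)$ have property (H). The choice $V=\ell_p^2$, with $p\neq2$ close to $2$, gives the renormings of $\ell_2$ mentioned in the introduction.

Given a unit vector $e$, we put $|x|:=d(x,\mathbb Re)$. A vector $v\neq0$ is *horizontal* if it is equipped with a norming functional $v^\star$ such that $v^\star(e)=0$. Then $\|v\|=|v|$, and $v^\star(x)\le|x|$ for all $x$. If $|x|>0$ and $t$ minimizes $\|x+te\|$, the Hahn–Banach theorem makes $x+te$ horizontal. We call it a *horizontal lift* of $x$.

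## 3. Finite length and prescribed proximal sequences

The first proposition is essentially known [3], [8]. We include a direct proof.

**Proposition 3.1.** *Let $X$ be any Banach space and $f$ be $\psi$-conditioned, with $I(\psi)<+\infty$. Then every proximal sequence has finite length and converges in norm to a point of $S$.*

**Proof.** The numbers $\Delta_n:=f(x_n)-\min f$, $n\ge1$, are nonincreasing. Let $n\ge2$. If $\Delta_{n-1}=0$, then $x_n=x_{n-1}$. Otherwise, for $p\in S$, the point $y:=x_{n-1}+(1-\Delta_n/\Delta_{n-1})(p-x_{n-1})$ satisfies $f(y)\le f(x_n)$. So (1) gives $\|x_n-x_{n-1}\|\le\|y-x_{n-1}\|$. Since $\psi^{-1}(s)/s$ is nonincreasing,

$$\|x_n-x_{n-1}\|\le(\Delta_{n-1}-\Delta_n)\frac{\psi^{-1}(\Delta_{n-1})}{\Delta_{n-1}}\le\int_{\Delta_n}^{\Delta_{n-1}}\frac{\psi^{-1}(s)}s\,ds .$$

By Fubini's theorem, $\int_0^{\Delta}\psi^{-1}(s)\,ds/s=\int_0^{\psi^{-1}(\Delta)}\log(\Delta/\psi(t))\,dt<+\infty$. Hence the length is finite.

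Comparing $x_n$ with $x_n+\tau(p-x_n)$ in (1) and letting $\tau\downarrow0$ gives $\lambda_n\Delta_n\le\|x_n-x_{n-1}\|\,\|p-x_n\|$. Thus $\sum\lambda_n\Delta_n<+\infty$, so $\Delta_n\to0$ and the limit belongs to $S$. □

The following notion is a quantitative, normed space variant of self-contractedness [5]. For the realization of Euclidean self-contracted curves by convex functions, see [6].

**Definition 3.2.** Let $0<c\le1$. A polygon is *$c$-acute* if its edges are horizontal and, whenever $1\le k<j$,

$$\|v_{k+1}\|\le\|v_k\|/c,\qquad v_k^\star(y_j-y_k)\ge c\,\|v_{k+1}\| .$$

**Proposition 3.3.** *Let $\{y_k\}$ be an infinite $c$-acute polygon with $|y_k|\to0$. Let $S$ be $[-e,e]$ or $\mathbb Re$, and put $\Lambda:=4/c^2$. Assume that the gauge $\psi$ satisfies*

$$\psi(d(y_k,S))\le\frac{\|v_{k+1}\|^2}{\overline\lambda\,(\Lambda+1)^k},\qquad k\ge0.\tag{2}$$

*Then there are a continuous $\psi$-conditioned function $f$ with $\operatorname{Argmin}f=S$ and a stationary proximal sequence which starts at $y_0$, runs along the polygon and visits every vertex. If $S$ and the polygon are bounded, it is the only proximal sequence starting at $y_0$.*

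**Proof.** Group the steps into consecutive blocks with sums $T_1,T_2,\dots$. Take $T_1:=\lambda_1$, and end block $k+1$ as soon as $T_{k+1}\ge\Lambda T_k$. Then $T_{k+1}\le\overline\lambda(\Lambda+1)^k$. Put

$$\sigma_k:=\|v_k\|/T_k,\qquad F_k:=\sum_{i>k}\sigma_i\|v_i\|,\qquad \ell_k(x):=F_k-\sigma_kv_k^\star(x-y_k).$$

We have $\sigma_{k+1}\le c\sigma_k/4$, so each term of the series is at most a quarter of the previous one. Hence $F_k\le\frac c3\sigma_k\|v_{k+1}\|$ for $k\ge1$. Also, (2) gives $\psi(d(y_k,S))\le F_k$.

The affine function $\ell_k$ has the following properties.

- $\ell_k(y_k)=F_k$ and $\ell_k(y_{k-1})=F_{k-1}$.
- For $j>k$, acuteness gives $\ell_k(y_j)\le-2F_k$. Letting $j\to\infty$, we get $\ell_k\le-2F_k$ on $\mathbb Re$.
- For $j\le k-2$, we have $\ell_k(y_j)\le F_{k-1}+\sigma_k\sum_{i=j+1}^{k-1}\|v_i\|<F_j$.

We can therefore choose $\epsilon_k\in[0,\sigma_k]$, positive in the bounded case, such that $g_k:=\ell_k+\epsilon_k\,d(\cdot,[y_{k-1},y_k])$ satisfies $g_k\le0$ on $S$ and $g_k(y_j)\le F_j$ for all $j$. Define

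$$f:=\max\Big\{\psi(d(\cdot,S)),\ \sup_kg_k\Big\}.$$

The $g_k$ are $2\sigma_1$-Lipschitz and $g_k(0)\le0$, so $f$ is finite, continuous and convex. It is $\psi$-conditioned, with $\min f=0$ and $\operatorname{Argmin}f=S$. Moreover $f(y_j)=F_j$ for all $j$. By convexity, $f=\ell_k$ on $[y_{k-1},y_k]$.

Set $x_0:=y_0$ and, for $n$ in block $k$, $x_n:=x_{n-1}+\lambda_nv_k/T_k$. For all $x$,

$$f(x)+\frac{\|x-x_{n-1}\|^2}{2\lambda_n}\ \ge\ \ell_k(x_{n-1})-\sigma_kv_k^\star(x-x_{n-1})+\frac{\|x-x_{n-1}\|^2}{2\lambda_n}\ \ge\ \ell_k(x_{n-1})-\frac{\lambda_n\sigma_k^2}2 ,$$

with equality throughout at $x=x_n$. This proves (1). If $\epsilon_k>0$, equality forces $x\in[y_{k-1},y_k]$ and $v_k^\star(x-x_{n-1})=\lambda_n\sigma_k$, that is, $x=x_n$. Finally $-\sigma_kv_k^\star\in\partial f(x_n)$ and $\sigma_k\to0$. □

## 4. Construction of long polygons

In this section $X$ is infinite dimensional and is not a Hilbert space.

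### 4.1. Horizontal steps that drift

**Lemma 4.1.** *There are a unit vector $e$, vectors $u_1,\dots,u_m$ with $\sum u_i=0$, and norming functionals $u_i^\star$ of $u_i+e$, such that $\|u_i+e\|>|u_i|$ and $u_i^\star(e)<0$ for all $i$.*

**Proof.** Take a three dimensional non-Euclidean subspace $X_0$. By (A), it contains a unit vector $e$ such that $\mathbb Re$ is not the kernel of a norm one projection of $X_0$. For $x\in X_0$, let $\phi(x)$ be the largest minimizer of $t\mapsto\|x+te\|$. The smallest one is $-\phi(-x)$.

Suppose that $\sum\phi(x_i)\ge0$ for every finite family with $\sum x_i=0$. Then $x\mapsto\inf\{\sum\phi(x_i):\sum x_i=x\}$ is finite and sublinear, so it dominates a linear form $\chi$. We get $-\phi(-x)\le\chi(x)\le\phi(x)$, so $\chi(x)$ is always a minimizer. But then $x\mapsto x+\chi(x)e$ is a norm one projection with kernel $\mathbb Re$, a contradiction.

Changing signs, we obtain vectors $u_i$ with sum $0$ whose smallest minimizers have a positive sum. Add to them multiples of $e$ with sum $0$, and rescale, so that all these minimizers equal $2$. Then $|u_i|=\|u_i+2e\|<\|u_i+e\|$. Any norming functional of $u_i+e$ satisfies $u_i^\star(e)\le\|u_i+2e\|-\|u_i+e\|<0$. □

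We fix these objects and a norming functional $e^\star$ of $e$. Put

$$E:=\operatorname{span}(e,u_1,\dots,u_m),\qquad\kappa:=\min_i(\|u_i+e\|-|u_i|)>0,\qquad R:=\max_i\|u_i+e\|.$$

**Lemma 4.2.** *Let $\|w\|=d(w,E)=1$ and $u_i^\star(w)=0$ for all $i$. Then there are $s_i\in[\kappa,R]$ and $t_i\ge1$ such that $k_i:=u_i+s_iw+t_ie$ is horizontal, $\|k_i\|=\|u_i+e\|$ and $k_i^\star(w)\ge\kappa/R$.*

**Proof.** The function $s\mapsto|u_i+sw|$ is $1$-Lipschitz, equals $|u_i|$ at $0$, and is at least $s$. So it takes the value $\|u_i+e\|$ at some $s_i\in[\kappa,R]$. Let $k_i$ be a horizontal lift of $u_i+s_iw$. Then

$$u_i^\star(u_i+t_ie)=u_i^\star(k_i)\le\|k_i\|=u_i^\star(u_i+e),$$

whence $t_i\ge1$. Finally $s_ik_i^\star(w)=\|k_i\|-k_i^\star(u_i)\ge\|u_i+e\|-|u_i|\ge\kappa$. □

We call $k_1,\dots,k_m$ the *kinks* of $w$. To find suitable vectors $w$ we use the Krein–Krasnoselskii–Milman argument (see [11, Section 2.c]).

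**Lemma 4.3.** *Let $B_1,\dots,B_M:\mathbb R^n\to X$ be linear, with $n>M\dim E$. Then there is $\gamma\ne0$ such that $d(B_i\gamma,E)=\|B_i\gamma\|$ for all $i$.*

**Proof.** Work in the finite dimensional span of $E$ and the ranges of the $B_i$. If the norm is strictly convex, the metric projection $\Pi$ onto $E$ is continuous and odd. By the Borsuk–Ulam theorem, $\gamma\mapsto(\Pi B_i\gamma)_i$ then vanishes somewhere on the unit sphere. In general, approximate the norm by strictly convex norms and use compactness. □

### 4.2. Patterns

On a normed plane with a fixed determinant, the *antinorm* [12] is $\|x\|_\circ:=\max_{\|y\|\le1}\det(x,y)$. It is a copy of the dual norm. We call a plane *regular* if it is smooth and strictly convex. Its antinorm then has the same two properties.

**Lemma 4.4.** *If $X$ has property* (H) *with exponent $r$, there is a regular plane $P$, whose antinorm is not proportional to its norm, such that $\ell_r(P)$ is finitely representable in $X$.*

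**Proof.** By (A), $\ell_r(V)$ contains a plane $P_0$ in which orthogonality is not symmetric. For nonzero vectors of $P_0$, $x\perp y$ means $|\det(x,y)|=\|x\|\,\|y\|_\circ$. So the norm and antinorm of $P_0$ are not proportional.

Let $\Gamma$ be a standard Gaussian $2\times2$ matrix, and let $P$ be the same plane with the norm $(\mathbb E\|x+\delta\Gamma x\|^r)^{1/r}$. For small $\delta>0$, non-proportionality persists. The new norm is smooth, because $x+\delta\Gamma x$ has a density when $x\ne0$. It is strictly convex, because $(x+\delta\Gamma x,\,y+\delta\Gamma y)$ has full support when $x,y$ are linearly independent.

Finally, $P$ is a subspace of $L_r(P_0)$. Hence $\ell_r(P)$ is finitely representable in $\ell_r(P_0)\subset\ell_r(\ell_r(V))=\ell_r(V)$. □

**Lemma 4.5.** *In a regular plane, let $x,y$ be linearly independent with $\|x\|_\circ=\|y\|_\circ$. For some values of $\rho<1$ arbitrarily close to $1$, there is a polygon $q_0=x,\dots,q_L=\rho y$ in the convex cone generated by $x,y$ such that*

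$$\|q_l\|_\circ<\|x\|_\circ,\qquad g_l(q_l)<0\le g_l(q_j)\qquad(1\le l\le L,\ l<j\le L),$$

*where $g_l$ is the norming functional of $q_l-q_{l-1}$.*

**Proof.** We may assume $\|x\|_\circ=1$ and $\det(x,y)>0$. On the unit circle of the antinorm, take counterclockwise points $\zeta_0=x,\dots,\zeta_L=y,\zeta_{L+1}$ with a small constant arc length spacing $h$. Let $\tau_l$ satisfy $\|\tau_l\|=\det(\zeta_l,\tau_l)=1$. Then $\det(\zeta_l,\cdot)$ norms $\tau_l$, and $n_l:=\det(\cdot,\tau_l)$ norms $\zeta_l$ for the antinorm.

By smoothness, $n_{l+1}(\zeta_{l-1})=1-o(h)$ uniformly in $l$. By strict convexity this number is less than $1$. Since $\zeta_l$ is a positive combination of its two neighbours, with coefficients of sum at least $1$,

$$0<n_{l+1}(\zeta_{l-1})<n_{l+1}(\zeta_l)\le1 .$$

Define $q_l:=\rho_l\zeta_l$, where $\rho_0:=1$ and $\rho_l:=\rho_{l-1}\,n_{l+1}(\zeta_{l-1})/n_{l+1}(\zeta_l)$. The $\rho_l$ decrease strictly. Since $L=O(1/h)$, we have $\rho_L\to1$ as $h\to0$.

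By construction $n_{l+1}(q_l-q_{l-1})=0$, so $q_l-q_{l-1}$ is a multiple of $\tau_{l+1}$. Applying $\det(\zeta_{l-1},\cdot)$ shows that the multiple is positive. Thus $g_l=\det(\zeta_{l+1},\cdot)$, which has the stated signs. □

Given a regular plane $P$, consider the smooth space $Y:=\mathbb R\oplus_rP$. We regard $P$ as a subspace of $Y$, put $o:=(1,0)$, and denote the first coordinate by $\xi$.

**Definition 4.6.** A *pattern* consists of a unit vector $b\in P$ and a polygon $0=p_0,\dots,p_L$ in $Y$ whose first edge is a positive multiple of $o$. The norming functionals $\pi_l$ of its edges must satisfy

$$\pi_l(p_j-p_l)>0\quad(1\le l<j\le L),\qquad\pi_l\big(p_L+\xi(p_j)b-p_l\big)>0\quad(1\le l,j\le L).\tag{3}$$

The pattern is *closed* if $p_L=o-b$.

The second group of inequalities allows the pattern to be repeated, with $b$ in the role of $o$. If $r=2$ and $P$ is Euclidean, the two edges $o$ and $o+b$ form a pattern, which is not closed. The next lemma is the key to the sharp threshold.

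**Lemma 4.7.** *If the norm and antinorm of the regular plane $P$ are not proportional, there is a closed pattern.*

**Proof.** Let $z$ maximize $\|\cdot\|_\circ$ on the unit sphere of $P$. A functional that norms $z$ for the antinorm is dominated by $\|z\|_\circ\|\cdot\|$, so it equals $\|z\|_\circ z^\star$. Therefore

$$z^\star(y)\le\|y\|_\circ/\|z\|_\circ\qquad(y\in P).\tag{4}$$

Choose a unit vector $b$ with $G:=\|z\|_\circ/\|b\|_\circ>1$ and $z^\star(b)\ge0$. We join $q_0:=o$ to $q_L:=b$ in three parts:

1. one edge from $o$ to $\vartheta o$;
2. a polygon from $\vartheta o$ to $\hat q:=\vartheta\rho'z$, given by Lemma 4.5 in $\operatorname{span}(o,z)=\ell_r^2$, whose antinorm is the norm of $\ell^2_{r/(r-1)}$;
3. a polygon from $\hat q$ to $\vartheta\rho'\rho''Gb$, given by Lemma 4.5 in $P$.

We take $\rho'\rho''G>1$ and $\vartheta:=1/(\rho'\rho''G)<1$. Let $g_l\in Y^\star$ norm $q_l-q_{l-1}$. We claim that $g_l(q_l)<0$, and that $g_l(q_j)>g_l(q_l)$ for $j>l$. We shall use the following observation:

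$$g(q_l)<0,\quad g(q)\ge g(q_l),\quad0\le\beta<1\quad\Longrightarrow\quad g(\beta q)>g(q_l).\tag{5}$$

For the first edge, $g_1=-\xi$, and $0\le\xi(q_j)<\vartheta$ for $j\ge2$. For the edges of part 3, the claim is Lemma 4.5.

For an edge of part 2, $g_l$ is the planar functional composed with the norm one projection $so+y\mapsto so+z^\star(y)z$. Lemma 4.5 deals with the vertices of part 2. By (4) and $z^\star(b)\ge0$, each later vertex projects to $\beta\hat q$ with $0\le\beta<1$, and (5) applies. This proves the claim.

Put $p_l:=o-q_l$, so that $\pi_l=-g_l$. The claim gives the first inequalities in (3). The second ones read $g_l(\xi(q_j)q_L-q_l)>0$, and they follow from (5). □

### 4.3. Repetition of a pattern

**Proposition 4.8.** *Put $D(N):=1$ if $X$ has property* (H)*, and $D(N):=\sqrt N$ otherwise. There is $C\ge1$ such that, for every integer $N\ge1$, there is a polygon $0=y_0,\dots,y_J$ with $J\le CN$ horizontal edges satisfying*

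$$\frac1C\le\|v_k\|\le C,\qquad v_k^\star(y_j-y_k)\ge\frac1C\ \ (j>k),\qquad|y_j-y_k|\le C\,D(N),\qquad e^\star(y_J)\ge\frac NC .$$

**Proof.** Under (H), take $P$ and a closed pattern from Lemmas 4.4 and 4.7. Otherwise take $r=2$, $P$ Euclidean, and the pattern with edges $o$, $o+b$. In both cases $\ell_r(P)$ is finitely representable in $X$, by (B) in the second case.

Divide the first edge into $m+1$ equal edges $\theta o$. By convexity, (3) still holds. Let $\mu>0$ be the smallest left-hand side in (3). The small constants $\epsilon,\eta>0$ below will not depend on $N$.

*1. An embedding.* For every $n$ there is a linear map $U:\ell_r^n(P)\to X$ such that

$$(1-\epsilon)\|x\|\le d(Ux,E)\le\|Ux\|\le(1+\epsilon)\|x\|.$$

Indeed, let $x_1,\dots,x_M$ be an $\epsilon/2$-net of the unit sphere of $\ell_r^n(P)$, and let $n'>M\dim E$. Take $W:\ell_r^{n'}(\ell_r^n(P))\to X$ with $\|x\|\le\|Wx\|\le(1+\epsilon)\|x\|$. Write $\gamma\otimes x:=(\gamma_ix)_i$. Apply Lemma 4.3 to the maps $\gamma\mapsto W(\gamma\otimes x_i)$, normalize $\gamma$ in $\ell_r^{n'}$, and put $Ux:=W(\gamma\otimes x)$.

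*2. Choice of the edges.* Split $\{1,\dots,n\}$ into large sets $I_0,\dots,I_N$. For $\nu=0,\dots,N$ in turn, we choose $\gamma_\nu\neq0$ supported in $I_\nu$ and put

$$A_\nu y:=U(\gamma_\nu\otimes y)\quad(y\in P),\qquad w_\nu:=A_\nu b.$$

We require that $\|w_\nu\|=d(w_\nu,E)=1$, and that $A_\nu P$ be annihilated by the $u_i^\star$ and by all functionals chosen earlier in this step. The number of linear conditions is bounded in terms of $N,L,m$. So Lemma 4.3 provides $\gamma_\nu$ when $I_\nu$ is large enough.

After choosing $\gamma_\nu$, and before choosing $\gamma_{\nu+1}$, we fix the following objects with their functionals:

- a norming functional $w_\nu^\star$ of $w_\nu$ vanishing on $E$, and the kinks of $w_\nu$;
- if $\nu\ge1$, horizontal lifts of $Q_\nu(p_l-p_{l-1})$ for $l>m+1$, where $Q_\nu:Y\to X$ is defined by $Q_\nu(so+y):=sw_{\nu-1}+A_\nu y$.

Since the supports are disjoint,

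$$\tfrac{1-\epsilon}{1+\epsilon}\|x\|\le|Q_\nu x|\le\|Q_\nu x\|\le\tfrac{1+\epsilon}{1-\epsilon}\|x\|\qquad(x\in Y).\tag{6}$$

*3. The plain polygon.* It starts at $0$ and has $N$ periods. Period $\nu$ consists of $m+1$ edges $\theta w_{\nu-1}$, followed by the lifts just chosen.

Let $g$ be the functional of edge $l$ in period $\nu$. It annihilates $e$ and all $A_{\nu'}P$ with $\nu'>\nu$. Modulo these subspaces, the vector from the end of this edge to any later vertex is $Q_\nu x$, where $x$ is one of the arguments of $\pi_l$ in (3).

If $l\le m+1$, then $g\circ Q_\nu=\xi=\pi_l$. If $l>m+1$, then by (6) the functional $g\circ Q_\nu$ has norm almost $1$ and almost norms $p_l-p_{l-1}$. Since $Y$ is smooth and finite dimensional, it is then uniformly close to $\pi_l$. We fix $\epsilon$ so small that $g(Q_\nu x)\ge\mu/2$ in all cases.

Modulo $e$, the displacement over period $\nu$ is $Q_\nu p_L$. For the closed pattern this is $w_{\nu-1}-w_\nu$, and the sums telescope. For the Euclidean pattern it is $2w_{\nu-1}+w_\nu$, and the sums have norm $O(\sqrt N)$ because the supports are disjoint. So the diameter for $|\cdot|$ is $O(D(N))$.

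*4. The kinked polygon.* In period $\nu$, let $k_i=u_i+s_iw_{\nu-1}+t_ie$ be the kinks of $w_{\nu-1}$. For $i=1,\dots,m$, insert $\eta k_i$ after edge $i$, and shorten edge $i+1$ by $\eta s_iw_{\nu-1}$. We assume $\eta R\le\theta/2$.

Since $\sum u_i=0$, the displacement over each period changes by exactly $\eta(\sum t_i)e$. Each new vertex is therefore within $O(\eta)$, for $|\cdot|$, of a corresponding plain vertex, uniformly in $N$. The two ends of a kink correspond to the same plain vertex.

The functional of a kink satisfies $k_i^\star\circ Q_\nu=k_i^\star(w_{\nu-1})\,\xi$, where $k_i^\star(w_{\nu-1})\ge\kappa/R$. It also annihilates the later spaces $A_{\nu'}P$. By step 3, every quantity $v_k^\star(y_j-y_k)$ with $j>k$ is at least $\min(\mu/2,\mu\kappa/R)-O(\eta)$, unless $y_k$ and $y_j$ are the two ends of a kink. In that case it equals $w_{\nu-1}^\star(\eta k_i)=\eta s_i\ge\eta\kappa$. For a small fixed $\eta$, both polygons thus satisfy the first three estimates.

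*5. The drift.* The values of $e^\star$ at the end points of the two polygons differ by at least $\eta N$. So one of these values has modulus at least $\eta N/2$. Take the corresponding polygon, or its image under $x\mapsto-x$. □

## 5. The conditioning threshold

### 5.1. Assembling the scales

Let us say that a gauge $\psi$ is *insufficient* in $X$ if, for some unit vector $e$, both of the following examples exist.

**(a)** A continuous $\psi$-conditioned $f$ with $S=[-e,e]$, and a starting point from which there is exactly one proximal sequence. This sequence is bounded and stationary, $d(x_n,S)\to0$, and every point of $[-e/2,e/2]$ is a norm cluster point of it.

**(b)** A continuous $\psi$-conditioned $f$ with $S=\mathbb Re$, and a stationary proximal sequence with $d(x_n,S)\to0$ and $\|x_n\|\to+\infty$.

**Proposition 5.1.** *Let $X$ be infinite dimensional and not Hilbert, and let $D$ be as in Proposition 4.8. There is $K\ge2$, depending only on $X$ and $\overline\lambda$, with the following property. Suppose that reals $\delta_\nu>0$ and integers $N_\nu\ge1$ satisfy, with $a_\nu:=\delta_\nu/D(N_\nu)$,*

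$$\delta_{\nu+1}\le\frac{a_\nu}K,\qquad N_\nu a_\nu\le\frac1K,\qquad\sum_\nu N_\nu a_\nu=+\infty,\tag{7}$$

$$K\Big(N_1+\dots+N_\nu+\log\frac1{\delta_\nu}\Big)\le\log\frac1{\psi(K\delta_\nu)} .\tag{8}$$

*Then $\psi$ is insufficient in $X$.*

**Proof.** Let *run* $\nu$ be the polygon of Proposition 4.8 for $N_\nu$, multiplied by $\pm a_\nu$. The signs are chosen in step 3. Starting from $0$, we place the runs one after another, with four connecting edges before each run but the first. *Stage* $\nu$ consists of run $\nu$ and the connecting edges before it.

*1. Connecting edges.* Let $h_0$ be the unit direction of the last edge of run $\nu-1$, and $h_4$ that of the first edge of run $\nu$. Both keep their functionals. Choose a horizontal unit vector $h_2$ with $h_0^\star(h_2)=0$ and, changing its sign if necessary, $h_2^\star(h_4)\ge0$. Let $h_1$ and $h_3$ be normalized horizontal lifts of $h_0+3h_2$ and $h_2+3h_4$.

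Before normalization these lifts have norms in $[2,4]$. It follows that $h_{i-1}^\star(h_i)\ge1/4$ for $i=1,\dots,4$. The connecting edges are $d_ih_i$, where $d_i:=40C\cdot20^{4-i}\delta_\nu$.

Put $C_1:=10^6C^2$ and take $K\ge8CC_1$. Note that $a_\nu\le\delta_\nu\le N_\nu a_\nu$. We then have the following bounds.

- Stage $\nu$ has at most $C_1N_\nu$ edges, each of length at least $a_\nu/C$. Its total length is at most $C_1N_\nu a_\nu\le1/8$.
- All connecting edges together have length at most $\sum C_1\delta_\nu\le1/4$.
- For $|\cdot|$, the whole remaining polygon has diameter at most $C_1\delta_\nu$ from the start of stage $\nu$, and at most $2C\delta_\nu$ from the start of run $\nu$.

*2. Acuteness.* Suppose that edge $k+1$ is the connecting edge $d_ih_i$. Then for $j>k$,

$$v_k^\star(y_j-y_k)\ge d_i/4-d_i/19-2C\delta_\nu\ge d_i/8 .$$

Suppose instead that edge $k+1$ belongs to run $\nu$. Then $v_k^\star(y_j-y_k)\ge a_\nu/C$ for the later vertices of this run. This includes the case where edge $k$ is $d_4h_4$, which has the same functional as the first edge of the run. For vertices in later stages we lose at most $C_1\delta_{\nu+1}\le a_\nu/(2C)$.

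Finally, $\|v_{k+1}\|\le C^2\|v_k\|$ for all $k$. So the polygon is $c$-acute with $c:=1/(8C^2)$, whatever the signs.

*3. Signs.* Run $\nu$ moves $e^\star$ by at least $N_\nu a_\nu/C$ in the direction of its sign, and these amounts have an infinite sum.

For (a), use the sign $+$ until a stage ends with $e^\star\ge1/2$, then the sign $-$ until a stage ends with $e^\star\le-1/2$, and so on. There are infinitely many switches. By the length bounds of step 1, $e^\star$ stays in $[-1,1]$. For (b), always use the sign $+$, so that $e^\star(y_k)\to+\infty$.

The polygon converges in $X/\mathbb Re$. Translating it by a vector of $\ker e^\star$, we may assume that $|y_k|\to0$. In both cases, the vertices of stage $\nu$ satisfy

$$d(y_k,S)\le\|y_k-e^\star(y_k)e\|\le2|y_k|\le K\delta_\nu .$$

*4. Conditioning.* If edge $k+1$ belongs to stage $\nu$, then

$$\log\frac{\overline\lambda(\Lambda+1)^k}{\|v_{k+1}\|^2}\le\log(\overline\lambda C^2)+C_1(N_1+\dots+N_\nu)\log(\Lambda+1)+\log N_\nu+2\log\frac1{\delta_\nu}.$$

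For $K$ large enough, (8) therefore implies (2), and Proposition 3.3 applies.

In case (a), the steps $x_n-x_{n-1}$ and the vectors $x_n-e^\star(x_n)e$ tend to $0$, while $e^\star(x_n)$ crosses $[-1/2,1/2]$ infinitely often. This gives the stated cluster points. □

### 5.2. Norm convergence of the proximal method

**Theorem 5.2.** *Let $X$ have property* (H)*, let $\psi$ be a gauge, and let $\{\lambda_n\}$ be a bounded sequence of positive steps with infinite sum. The following assertions are equivalent.*

(i) $\displaystyle\int_0^1\log\frac1{\psi(t)}\,dt<+\infty$.

(ii) *Every proximal sequence of every $\psi$-conditioned function has finite length and converges in norm to a minimizer.*

(iii) *Every such sequence is bounded.*

(iv) *Every such sequence that is bounded converges weakly.*

*When* (i) *fails, both examples* (a) *and* (b) *exist.*

**Proof.** Proposition 3.1 shows that (i) implies (ii), which implies (iii) and (iv). It remains to prove that $\psi$ is insufficient when $I(\psi)=+\infty$. Property (H) makes $X$ infinite dimensional and not Hilbert, and we have $D\equiv1$.

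For integers $s\ge1$ put

$$G(s):=\max\Big\{0,\log\frac1{\psi(K^{1-s})}\Big\},\qquad H(s):=\Big\lfloor\min\Big\{\frac{G(s)}{2K},\,K^{s-1}\Big\}\Big\rfloor,$$

and let $H(0):=0$. Both functions are nondecreasing. From $I(\psi)=+\infty$ we get $\sum K^{-s}G(s)=+\infty$, and hence $\sum K^{-s}H(s)=+\infty$. With $N(s):=H(s)-H(s-1)$,

$$\sum_sK^{-s}N(s)=\Big(1-\frac1K\Big)\sum_sK^{-s}H(s)=+\infty .$$

The indices with $N(s)<s\log K$ contribute a finite amount to this sum. Let $s_1<s_2<\dots$ be the other indices, and put $\delta_\nu:=K^{-s_\nu}$ and $N_\nu:=N(s_\nu)$. Then (7) holds. Moreover

$$N_1+\dots+N_\nu+\log(1/\delta_\nu)\le2H(s_\nu)\le G(s_\nu)/K,$$

which gives (8). Proposition 5.1 concludes the proof. □

Without property (H), the same construction gives a weaker bound.

**Theorem 5.3.** *Let $X$ be any infinite dimensional Banach space that is not a Hilbert space, and let the steps be as in Theorem 5.2. Every gauge such that $\limsup_{t\downarrow0}t^2\log(1/\psi(t))>0$ is insufficient in $X$.*

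**Proof.** Such a gauge has $I(\psi)=+\infty$. By Theorem 5.2 we may therefore assume that (H) fails, so that $D(N)=\sqrt N$.

There are $\tau\in\,]0,K^{-2}]$ and $\delta_\nu\to0$ such that $\log(1/\psi(K\delta_\nu))\ge3K\tau/\delta_\nu^2$. Put $N_\nu:=\lfloor\tau/\delta_\nu^2\rfloor$. After passing to a sparse subsequence, we have $\delta_{\nu+1}\le a_\nu/K$, and $N_\nu$ is at least as large as each of $1$, $\log(1/\delta_\nu)$ and $N_1+\dots+N_{\nu-1}$. Then (8) holds. Since $N_\nu a_\nu=\delta_\nu\sqrt{N_\nu}\in[\sqrt{\tau/2},\sqrt\tau]$, so does (7). □

**Corollary 5.4.** *Let $\alpha>0$, and let $\psi$ be a gauge equal to $\exp(-t^{-\alpha})$ near $0$. In $\ell_p$ or $L_p(0,1)$, $1\le p<\infty$, all proximal sequences of all $\psi$-conditioned functions converge in norm if and only if $p=2$ or $\alpha<1$.*

**Proof.** For $p\ne2$, apply Theorem 5.2 and Example 2.3. For $p=2$, proximal sequences are Fejér monotone and minimizing [7], so [10, Proposition 5.5] applies. □

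**Remark 5.5.** The sequence in (a) satisfies all the assumptions of [10, Proposition 5.7], with $f^n=f$, except quasi Fejér monotonicity. By [10, Theorem 5.3], it is not quasi Fejér monotone with respect to $S$ for any equivalent norm. Under (H), $I(\psi)<+\infty$ is thus the exact condition under which this assumption can be dropped for the proximal method.

**Remark 5.6.** For infinite dimensional non-Hilbert spaces without property (H), our results place the critical exponent $\alpha$ in $[1,2]$ but do not determine it. By Example 2.3, these spaces all satisfy $p(X)=q(X)=2$.

## References

[1] M. Bačák, U. Kohlenbach: On proximal mappings with Young functions in uniformly convex Banach spaces, J. Convex Anal. 25, 2018; arXiv:1709.04700.

[2] J.-B. Baillon: Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, J. Funct. Anal. 28, 1978, 369–376.

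[3] J. Bolte, A. Daniilidis, O. Ley, L. Mazet: Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, Trans. Amer. Math. Soc. 362, 2010, 3319–3363.

[4] J. Bolte, T.P. Nguyen, J. Peypouquet, B. Suter: From error bounds to the complexity of first-order descent methods for convex functions, Math. Program. 165, 2017, 471–507.

[5] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant: Rectifiability of self-contracted curves in the Euclidean space and applications, J. Geom. Anal. 25, 2015, 1211–1239.

[6] E. Durand-Cartagena, A. Lemenant: Self-contracted curves are gradient flows of convex functions, Proc. Amer. Math. Soc. 147, 2019, 2517–2531.

[7] O. Güler: On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29, 1991, 403–419.

[8] D. Hauer, J.M. Mazón: Kurdyka–Łojasiewicz–Simon inequality for gradient flows in metric spaces, Trans. Amer. Math. Soc. 372, 2019, 4917–4976.

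[9] R.C. James: Inner products in normed linear spaces, Bull. Amer. Math. Soc. 53, 1947, 559–564.

[10] B. Lemaire: Bounded diagonally stationary sequences in convex optimization, J. Convex Anal. 1, 1994, 75–86.

[11] J. Lindenstrauss, L. Tzafriri: Classical Banach Spaces I, Springer-Verlag, 1977.

[12] H. Martini, K.J. Swanepoel: Antinorms and Radon curves, Aequationes Math. 72, 2006, 110–138.

[13] V.D. Milman, G. Schechtman: Asymptotic Theory of Finite Dimensional Normed Spaces, Lecture Notes in Mathematics 1200, Springer-Verlag, 1986.

[14] S. Ohta, K.-T. Sturm: Non-contraction of heat flow on Minkowski spaces, Arch. Ration. Mech. Anal. 204, 2012, 917–944.

[15] P. Richtárik, X. Qian: Broximal gradient descent in general norms: convergence without Fejér monotonicity, arXiv:2611.24645, 2026.

[16] C. Zălinescu: Convex Analysis in General Vector Spaces, World Scientific, 2002.
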